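\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1.05in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dto}{\xrightarrow{d}}

\title{\bf On the Asymptotic Normality of Corrected Peer Effect Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of Yauck (2022) on the asymptotic normality of a bias-corrected peer effect estimator for sampled networks. As printed, the theorem is vacuously true, because two of its hypotheses contradict each other. With the faulty hypothesis removed, it is false. We show in a few lines, with no central limit theorem and no moment condition on the covariates, exactly when its conclusion holds in the original Gaussian model. For independent covariates, and under explicit conditions on the degrees, a short self-contained argument gives asymptotic normality with the correct variance. The original variance is confirmed for a range of Erd\H{o}s--R\'enyi graphs and shown to be too small for a clustered population.
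\end{abstract}

\section{Introduction}\label{sec:intro}

Linear-in-means models relate an individual's outcome to the average traits of their peers \citep{Man93,BDF09}. When the network is sampled, these averages are mismeasured and least squares is biased \citep{CL11}. \citet{Gri22} analyzes and corrects the attenuation caused by censored lists of friends. For random node sampling, \citet{Yau22} divides the naive estimator by a ratio of observed to true degrees, and his Theorem~1 states that the result is asymptotically normal. Two later papers are close to that theorem. \citet{Mar25} obtains normal limits for rescaled spillover estimators, under regularity conditions that allow the use of limit theorems for independent data. \citet{SS25} derive the limiting law of least squares in sampled network experiments, with a sample-level causal estimand as the target. We know of no proof of Yauck's statement other than the original one.

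This paper looks for the simplest proof of that statement, and a qualification is needed at the outset. The printed theorem has a one-line proof, but only because its hypotheses can never hold. The version that was presumably intended cannot be proved, because it is false. We prove two results in its place. Theorem~\ref{theo:exact} keeps the original model, discards all the regularity conditions, and characterizes the cases in which the original conclusion is true. Theorem~\ref{theo:main} turns this into a criterion on the graph and supplies the correct variance, under assumptions that differ from the original ones.

The proofs are short because the estimator, apart from a remainder controlled by Chebyshev's inequality, is linear in independent variables once the sampled covariates are fixed. We therefore do without central limit theorems for quadratic forms \citep{dJ87,KP01}, which are the usual tools for such statistics, and we use no result of \citet{Yau22}. The ingredients are classical: the residual formula of \citet{FW33}, conditioning on the regressors and, for the corrected variance, Lyapunov's bound on characteristic functions.

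Section~\ref{sec:structures} sets out the notation for the graphs. Section~\ref{sec:model} gives the model and examines the original statement. The two theorems appear in Section~\ref{sec:results}, and Section~\ref{sec:examples} applies them to random node sampling. All proofs longer than a line are collected in the Appendix.

\section{Population and sample graphs}\label{sec:structures}

\subsection{The population and the recruitment graph}
The population is an undirected graph $G$ on $V=\{1,\dots,N\}$, with adjacency indicators $s_{jk}$, where $s_{jj}=0$, and degrees $d_j$. The recruited individuals are labeled $V_R=\{1,\dots,n\}$. We observe their traits, their degrees $d_j$ and the ties among them. Let $d_j^R=\sum_{k\le n}s_{jk}$ and $r_j=d_j^R/d_j$. We take $d_j^R\ge1$ for $j\in V_R$, as the definition of the estimator requires. Limits are taken as $n\to\infty$ along a sequence of graphs and samples. These are treated as fixed; if they are random, we condition on them.

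\subsection{Weight matrices}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

\begin{defi}{\textbf{(Observed and missing weights).}}
For $j,k\in V_R$ and $\ell\in V\setminus V_R$, let $A_{jk}=s_{jk}/d_j^R$ and $B_{j\ell}=s_{j\ell}/d_j$. Set
\[
h_n=\|A\|_F^2=\sum_{j=1}^n\frac1{d_j^R},\qquad
w_n=\frac1{h_n}\sum_{j=1}^n\frac1{d_j},\qquad
\lambda_n=\frac{\|B^\top A\|_F^2}{h_n}.
\]
\end{defi}

The number $h_n$ acts as an effective sample size. The factor $w_n$ is the empirical scaling factor proposed by \citet{Yau22}; it is the mean of the $r_j$ with weights $1/d_j^R$. The number $\lambda_n$ measures the extent to which recruited and unrecruited individuals have the same recruited neighbors.

\section{Model specification and the original statement}\label{sec:model}

\subsection{Model and estimator}
For $j\in V_R$, the outcome is
\begin{equation}\label{eq:model}
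y_j=\beta_0+\beta_1x_j+\beta_2x_j^\circ+\epsilon_j,\qquad
x_j^\circ=\frac1{d_j}\sum_{k=1}^Ns_{jk}x_k .
\end{equation}
The errors are i.i.d.\ with mean $0$ and variance $\sigma_\epsilon^2>0$, and are independent of $x_1,\dots,x_N$. In \citet{Yau22} they are Gaussian.

Let $\bm x=(x_1,\dots,x_n)^\top$, and let $\bm x^*=A\bm x$ be the vector of observed peer means. The naive maximum likelihood estimator $\hat\beta_{2,R}$ is the coefficient of $\bm x^*$ in the least squares fit of $\bm y$ on $(\bm 1,\bm x,\bm x^*)$. If $P$ is the orthogonal projection onto the span of $\bm 1$ and $\bm x$, then
\[
\hat\beta_{2,R}=\bm z^\top\bm y/\|\bm z\|^2,\qquad \bm z=(I-P)\bm x^*.
\]
The estimator exists when $\bm z\neq\bm 0$. We suppose that this event has probability tending to one, and ignore its complement; in Theorem~\ref{theo:main} this will be a consequence of the assumptions. If $\beta_1=0$ and $\bm x$ is left out of the fit, everything below holds with $P$ the projection onto $\bm 1$.

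Put $Q_n=\sum_{j\le n}(x_j^*-\bar x^*)^2$. For a nonrandom factor $w>0$, possibly depending on $n$, the corrected estimator is $\hat\beta_{2,R}/w$ and its standardized error is
\[
T_n(w)=\frac{\hat\beta_{2,R}/w-\beta_2}{(w^{-2}\sigma_\epsilon^2/Q_n)^{1/2}} .
\]
Since $\bm z$ is orthogonal to $\bm 1$ and $\bm x$, and $\bm z^\top\bm x^*=\|\bm z\|^2$, substituting (\ref{eq:model}) gives
\begin{equation}\label{eq:identity}
T_n(w)=\frac{\sqrt{Q_n}}{\sigma_\epsilon\|\bm z\|^2}\;
\bm z^\top\bigl\{\bm\epsilon+\beta_2(\bm x^\circ-w\bm x^*)\bigr\}.
\end{equation}
Both of our theorems are read off from this identity.

\subsection{The original statement}
Theorem~1 of \citet{Yau22} assumes that
\begin{align}
\operatorname{plim}\,n^{-1}\sum_j(x_j-\bar x)^2&=\sigma_x^2\in(0,\infty),\label{eq:Y1}\\
\operatorname{plim}\,n^{-1}\sum_{j\ne k}(x_j-\bar x)(x_k-\bar x)&=0.\label{eq:Y2}
\end{align}
It also assumes that the ratios $r_j$ converge to a constant $w_R$, that the centered outcomes have finite third moments, and that $(\sum_j|x_j-\bar x|^3)^2=o\{(\sum_j(x_j-\bar x)^2)^3\}$. Its conclusion, in standardized form, is
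\begin{equation}\label{eq:target}
T_n(w_R)\dto N(0,1).
\end{equation}
The printed display is $\sqrt n(\hat\beta_{2,R}/w_R-\beta_2)\to N(0,w_R^{-2}\sigma_\epsilon^2/Q_n)$, which counts the sample size twice. Deleting $\sqrt n$ or replacing $Q_n$ by $Q_n/n$ leads to (\ref{eq:target}), and this is also the normalization of the limit theorem cited in the original proof.

\begin{prop}\label{prop:vacuous}
No covariates satisfy both (\ref{eq:Y1}) and (\ref{eq:Y2}). Hence Theorem~1 of \citet{Yau22}, as printed, is vacuously true.
\end{prop}

Indeed, the two sums add up to $\{\sum_j(x_j-\bar x)\}^2=0$, so (\ref{eq:Y1}) forces the limit in (\ref{eq:Y2}) to be $-\sigma_x^2\neq0$.

This is a complete proof of the printed statement, but it says nothing about the estimator. Condition (\ref{eq:Y2}) seems meant to express that different individuals have uncorrelated covariates. The original argument does not establish (\ref{eq:target}) under that reading. It applies a theorem for i.i.d.\ summands with fixed weights to the variables $y_j-\bar y$, which are dependent and, given the weights, have unequal means. Proposition~\ref{prop:counter} below shows that the gap cannot be filled.

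\section{Model-based normal limits}\label{sec:results}

We begin with the original Gaussian model. Nothing is assumed about the graph or the law of the covariates beyond the existence of the estimator.

\begin{theo}\label{theo:exact}
Let model (\ref{eq:model}) hold with Gaussian errors, and define
\[
m_n=\frac{\beta_2\sqrt{Q_n}}{\sigma_\epsilon\|\bm z\|^2}\,\bm z^\top(\bm x^\circ-w\bm x^*),
\qquad v_n=\frac{Q_n}{\|\bm z\|^2}.
\]
Then $v_n\ge1$ and, given $x_1,\dots,x_N$, the law of $T_n(w)$ is exactly $N(m_n,v_n)$. Moreover, $T_n(w)\dto N(0,1)$ if and only if $m_n\to0$ and $v_n\to1$ in probability.
\end{theo}

With $w=w_R$, this covers every instance of the original model in which (\ref{eq:target}) is true. It also shows that the extra factor $\sqrt n$ cannot be kept: the conditional density of $T_n(w_R)$ is bounded by $1$, so $\sqrt n\,|T_n(w_R)|\to\infty$ in probability.

Theorem~\ref{theo:exact} does not say which networks meet its criterion. To answer that question we use two assumptions, which also allow for non-Gaussian errors.

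\begin{assum}{\textbf{(Traits).}}\label{assum:traits}
The covariates $x_1,\dots,x_N$ are i.i.d.\ with variance $\sigma_x^2>0$ and finite fourth moment, and $\E|\epsilon_1|^3<\infty$. Neither law depends on $n$.
\end{assum}

\begin{assum}{\textbf{(Degrees).}}\label{assum:graph}
There are constants $K<\infty$ and $w_R\in(0,1]$ such that
\begin{gather}
h_n\to\infty,\qquad \max_{k\in V}\sum_{j=1}^n\frac{s_{jk}}{d_j^R}\le K,\label{eq:size}\\
\sum_{j=1}^n\frac{(r_j-w_R)^2}{d_j^R}=o(h_n).\label{eq:ratio}
\end{gather}
\end{assum}

The first part of (\ref{eq:size}) says that information accumulates. The second is the bound on column sums familiar from spatial econometrics \citep{KP01}. Condition (\ref{eq:ratio}) is an averaged form of the original condition on degree ratios. Since $h_n\to\infty$, it holds whenever, for each $t>0$, only boundedly many $j$ have $|r_j-w_R|>t$. It thus follows from the original condition, whether that is read as uniform convergence or as convergence of the sequence $r_j$.

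\begin{theo}\label{theo:main}
Let model (\ref{eq:model}) and Assumptions \ref{assum:traits} and \ref{assum:graph} hold, and define
\[
\tau_n=\Bigl(1+\frac{\beta_2^2\sigma_x^2}{\sigma_\epsilon^2}\lambda_n\Bigr)^{1/2},\qquad
\delta_n=\frac{\beta_2\sigma_x}{\sigma_\epsilon}\sqrt{h_n}\,(w_n-w_R).
\]
Then $\tau_n$ is bounded, $Q_n/h_n\to\sigma_x^2$ in probability, and
\begin{equation}\label{eq:main}
T_n(w_n)/\tau_n\dto N(0,1).
\end{equation}
The original conclusion (\ref{eq:target}) holds if and only if $\tau_n\to1$ and $\delta_n\to0$.
\end{theo}

The estimator $\hat\beta_{2,R}/w_n$, which can be computed from the data, is therefore asymptotically normal at rate $\sqrt{h_n}$. The factor $\tau_n$ accounts for the covariates of unrecruited neighbors, which act as additional noise. The shift $\delta_n$ is the cost of using the limit $w_R$ in place of $w_n$. Since (\ref{eq:ratio}) and Jensen's inequality give $w_n\to w_R$, the attenuation formula $\operatorname{plim}\hat\beta_{2,R}=w_R\beta_2$ of \citet{Yau22} follows as a by-product.

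\section{Examples under random node sampling}\label{sec:examples}

Throughout this section Assumption~\ref{assum:traits} holds, and $V_R$ is a simple random sample of size $n=\lfloor fN\rfloor$, with $f\in(0,1)$ fixed. The graph and the sample are independent of the covariates and errors. Let $d$ be the minimum degree of $G$, and let $c$ be the largest number of neighbors common to two distinct vertices.

\begin{prop}\label{prop:rns}
Suppose that the maximum degree is $O(d)$, that $d/\log N\to\infty$ and that $d/N\to0$. Then, almost surely, Assumption~\ref{assum:graph} holds for large $n$ with $w_R=f$, and
\[
\max_{j\in V_R}|r_j-f|\to0,\qquad \lambda_n=O(c/d),\qquad \delta_n=O\bigl(\sqrt{N\log N}/d\bigr).
\]
\end{prop}

Consider the Erd\H{o}s--R\'enyi graphs used in the simulations of \citet{Yau22}, and let the tie probability satisfy $p\to0$ and $Np/\log N\to\infty$. By Chernoff's bound, almost surely all degrees eventually lie in $[Np/2,2Np]$. The same bound gives $\Pr(c\ge tNp)\le N^2(ep/t)^{tNp}$ for fixed $t>0$ and large $N$, so $c/d\to0$ almost surely. Hence $T_n(w_n)\dto N(0,1)$, and the original variance is correct. If also $Np^2/\log N\to\infty$, then (\ref{eq:target}) itself holds.

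The situation is different when ties are clustered.

\begin{prop}\label{prop:counter}
Arrange $q$ groups of $q$ individuals on a circle, so that $N=q^2$. Join any two members of the same group, and join the $a$th member of each group to the $a$th members of the two adjacent groups. Then, as $q\to\infty$,
\[
T_n(f)\dto N\Bigl(0,\;1+f(1-f)\frac{\beta_2^2\sigma_x^2}{\sigma_\epsilon^2}\Bigr).
\]
\end{prop}

Take Gaussian covariates and errors in this example. The graph is connected, the ratios $r_j$ tend to $w_R=f$ uniformly, and all moments are finite. The law of large numbers gives (\ref{eq:Y1}) and the condition on $\sum_j|x_j-\bar x|^3$. Every original hypothesis except (\ref{eq:Y2}) is thus satisfied, yet (\ref{eq:target}) fails whenever $\beta_2\ne0$. So the original theorem becomes false if (\ref{eq:Y2}) is deleted, or replaced by any condition that i.i.d.\ Gaussian covariates satisfy. At the parameter values of the original simulations ($\beta_2=\sigma_x=1.5$, $\sigma_\epsilon=1$, and $f=0.2$ or $0.8$), the limiting variance is $1.81$. A nominal 95\% interval based on (\ref{eq:target}) then has limiting coverage of about 85\%.

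\section{Discussion}
The degree-ratio correction of \citet{Yau22} does give an asymptotically normal estimator under the assumptions of Theorem~\ref{theo:main}, and elementary moment bounds suffice to prove it. What has to change is the set of hypotheses and, for clustered networks, the variance.

Theorem~\ref{theo:main} requires independent covariates with four moments, together with (\ref{eq:size}). These conditions are not in the original statement, and we do not claim that they are the weakest possible. Without them we offer only the criterion of Theorem~\ref{theo:exact}. Also, $\lambda_n$ depends on unobserved ties. When it is not negligible, confidence intervals based on (\ref{eq:main}) need a bound on it or further information about the network.

\appendix
\section*{Appendix}

\subsection*{Proof of Theorem \ref{theo:exact}}
The numbers $Q_n$ and $\|\bm z\|^2$ are the squared distances from $\bm x^*$ to the span of $\bm 1$ and to the span of $\bm 1$ and $\bm x$, so $v_n\ge1$. Given the covariates, $\bm z^\top\bm\epsilon\sim N(0,\sigma_\epsilon^2\|\bm z\|^2)$, and (\ref{eq:identity}) gives the law $N(m_n,v_n)$. If $(m_n,v_n)\to(0,1)$ in probability, bounded convergence of the conditional distribution functions yields $T_n(w)\dto N(0,1)$.

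For the converse, a Gaussian integral gives
\[
\E\bigl[e^{-T_n(w)^2/2}\,\big|\,x_1,\dots,x_N\bigr]
=\frac{1}{\sqrt{1+v_n}}\exp\Bigl\{-\frac{m_n^2}{2(1+v_n)}\Bigr\}\le\frac1{\sqrt2}.
\]
If $T_n(w)\dto N(0,1)$, the mean of this random variable tends to its upper bound $1/\sqrt2$. The variable itself then tends to $1/\sqrt2$ in probability, which forces $v_n\to1$ and $m_n\to0$. \qed

\subsection*{Proof of Theorem \ref{theo:main}}
Standardizing the covariates and dividing the outcomes by $\sigma_\epsilon$ replaces $\beta_2$ by $\beta_2\sigma_x/\sigma_\epsilon$ and leaves $T_n(w)$, $\tau_n$ and $\delta_n$ unchanged. So let $\E x_1=0$ and $\sigma_x=\sigma_\epsilon=1$, and put $\kappa=\E x_1^4$. The variables $x_k^2-1$ and $x_jx_k$ $(j<k)$ are centered and uncorrelated, with variances $\kappa-1$ and $1$. Hence every fixed $n\times n$ matrix $C$ satisfies
\begin{equation}\label{eq:var}
\E(\bm x^\top C\bm x)=\tr C,\qquad \Var(\bm x^\top C\bm x)\le(\kappa+1)\|C\|_F^2 .
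\end{equation}
With $\bm u=(x_{n+1},\dots,x_N)^\top$ and $D=\operatorname{diag}(r_j-w_n)A$, we have
\[
\bm x^\circ-w_n\bm x^*=D\bm x+B\bm u .
\]
Each of $A$, $B$, $D$ has absolute row sums at most $1$ and absolute column sums at most $K$. Each therefore has Frobenius norm at most $\sqrt n$ and, by the Cauchy--Schwarz inequality, operator norm at most $\sqrt K$. In particular $\lambda_n\le K$, so $\tau_n$ is bounded.

\medskip\noindent\emph{Step 1: linearization.}
Because $w_n$ is the weighted mean of the $r_j$, condition (\ref{eq:ratio}) gives
\[
\tr(A^\top D)=\sum_j\frac{r_j-w_n}{d_j^R}=0,\qquad
\|D\|_F^2=\sum_j\frac{(r_j-w_n)^2}{d_j^R}\le\sum_j\frac{(r_j-w_R)^2}{d_j^R}=o(h_n).
\]
Apply (\ref{eq:var}) to $A^\top A$ and $A^\top D$, using $\|A^\top C\|_F\le\sqrt K\|C\|_F$. By Chebyshev's inequality,
\begin{equation}\label{eq:forms}
\|A\bm x\|^2=h_n+O_p(\sqrt{h_n}),\qquad (A\bm x)^\top D\bm x=o_p(\sqrt{h_n}).
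\end{equation}

Next we remove $P$. The Gram matrix of $(\bm 1,\bm x)$, divided by $n$, tends to the identity in probability. So with probability tending to one, every vector $\bm a$ satisfies
\[
\|P\bm a\|^2\le\frac2n\bigl\{(\bm 1^\top\bm a)^2+(\bm x^\top\bm a)^2\bigr\}.
\]
Let $\bm a$ be any of $A\bm x$, $D\bm x$, $B\bm u$, $\bm\epsilon$. The operator norm bounds give $\E(\bm 1^\top\bm a)^2=O(n)$. Also $\E(\bm x^\top\bm a)^2=O(n)$: in the first two cases by (\ref{eq:var}), since $\tr A=\tr D=0$, and in the last two because it equals $\|B\|_F^2$ or $n$. Thus $\|P\bm a\|=O_p(1)$, and consequently
\[
\bm z^\top\bm a=(A\bm x)^\top\bm a+O_p(1),\qquad
\|A\bm x\|^2-O_p(1)=\|\bm z\|^2\le Q_n\le\|A\bm x\|^2 .
\]
By (\ref{eq:forms}), both $\|\bm z\|^2/h_n$ and $Q_n/h_n$ tend to $1$ in probability, and (\ref{eq:identity}) becomes
\begin{equation}\label{eq:linear}
T_n(w_n)=\{1+o_p(1)\}\,\frac{(A\bm x)^\top(\bm\epsilon+\beta_2B\bm u)}{\sqrt{h_n}}+o_p(1).
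\end{equation}
If the errors are Gaussian and $\tau_n\to1$, which is the case of the original formula, this already proves (\ref{eq:main}). The term in $\bm u$ then has second moment $\beta_2^2\lambda_n\to0$, and $(A\bm x)^\top\bm\epsilon/\|A\bm x\|$ is exactly standard normal.

\medskip\noindent\emph{Step 2: the general case.}
The fraction in (\ref{eq:linear}) equals $\tau_n\bm b^\top\bm\eta$, where
\[
\bm\eta=\begin{pmatrix}\bm\epsilon\\ \bm u\end{pmatrix},\qquad \bm b=L\bm x,\qquad
L=\frac1{\tau_n\sqrt{h_n}}\begin{pmatrix}A\\ \beta_2B^\top A\end{pmatrix}.
\]
Here $\|L\|_F=1$ and $\|L\|=O(h_n^{-1/2})\to0$. Since $\|L^\top L\|_F\le\|L\|$, (\ref{eq:var}) gives $\|\bm b\|^2\to1$ in probability. If $L_k$ is the $k$th row of $L$, then (\ref{eq:var}) with $C=L_k^\top L_k$ gives $\E b_k^4\le(\kappa+2)\|L_k\|^4$. Therefore
\[
\E\sum_k|b_k|^3\le(\kappa+2)^{3/4}\sum_k\|L_k\|^3\le(\kappa+2)^{3/4}\|L\|\to0 .
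\]
The $\eta_k$ are independent of each other and of $\bm x$, with mean $0$, variance $1$ and bounded third absolute moments. Taylor's formula gives a constant $M$ such that $|\E e^{it\eta_k}-e^{-t^2/2}|\le M|t|^3$ for all $k$ and all real $t$. Comparing the two products factor by factor,
\[
\Bigl|\E\bigl[e^{it\bm b^\top\bm\eta}\,\big|\,\bm x\bigr]-e^{-t^2\|\bm b\|^2/2}\Bigr|
\le M|t|^3\sum_k|b_k|^3=o_p(1).
\]
By bounded convergence, $\E e^{it\bm b^\top\bm\eta}\to e^{-t^2/2}$. This proves (\ref{eq:main}).

\medskip\noindent\emph{Step 3: the limiting factor.}
We have $T_n(w_R)=T_n(w_n)+\delta_n\sqrt{Q_n/h_n}$. Along any subsequence on which $(\delta_n,\tau_n)$ has a finite limit $(\delta,\tau)$, it follows that $T_n(w_R)\dto N(\delta,\tau^2)$. Along any subsequence on which $|\delta_n|\to\infty$, we have $|T_n(w_R)|\to\infty$ in probability. As $\tau_n$ is bounded, (\ref{eq:target}) is equivalent to $(\delta_n,\tau_n)\to(0,1)$. \qed

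\subsection*{Proof of Proposition \ref{prop:rns}}
For any vertex $j\in V$, the number $X_j$ of its recruited neighbors is hypergeometric. The inequality of \citet{Hoe63} for sampling without replacement states that $\Pr(|X_j/d_j-n/N|>t)\le2e^{-2t^2d_j}$. Take $t=\sqrt{2\log N/d}$. A union bound and the Borel--Cantelli lemma give, almost surely,
\begin{equation}\label{eq:hoeffding}
\max_{j\in V}|X_j/d_j-f|=O\bigl(\sqrt{\log N/d}\bigr)\to0 .
\end{equation}
All $d_j^R$ are then of exact order $d$, and $h_n$ is of exact order $N/d$. Conditions (\ref{eq:size}) and (\ref{eq:ratio}) follow. So does the bound on $\delta_n$, because $|w_n-f|\le\max_j|r_j-f|$. Finally, the nonnegative entries
\begin{equation}\label{eq:entries}
(B^\top A)_{\ell k}=\sum_{j\in V_R}\frac{s_{j\ell}s_{jk}}{d_jd_j^R}
\end{equation}
are $O(c/d^2)$ and add up to $\sum_j(1-r_j)\le n$. Hence $\|B^\top A\|_F^2=O(cN/d^2)$, and $\lambda_n=O(c/d)$. \qed

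\subsection*{Proof of Proposition \ref{prop:counter}}
Every degree equals $q+1$, so Proposition~\ref{prop:rns} applies. Fix a sequence of samples satisfying (\ref{eq:hoeffding}). The number $n_g$ of recruits in group $g$ differs by at most $2$ from $X_j$ for any $j$ in that group, so $n_g=\{f+o(1)\}q$ uniformly in $g$. A recruit $j$ in group $g$ has $|d_j^R-n_g|\le1$, so each group contributes $1+O(1/q)$ to $h_n$. Therefore
\[
h_n=q+O(1),\qquad w_n=\frac{n}{(q+1)h_n}=f+O(1/q),\qquad \delta_n\to0 .
\]
If a recruited $k$ and an unrecruited $\ell$ both belong to group $g$, their common recruited neighbors are the other $n_g-1$ recruits of that group. The entry (\ref{eq:entries}) is then $\{1+o(1)\}/q$, uniformly, and there are $\{f(1-f)+o(1)\}q^3$ such pairs. Individuals in different groups have at most four common neighbors, since each has only two neighbors outside their own group. The remaining entries, of which there are at most $q^4$, are thus $O(q^{-2})$. It follows that
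\[
\|B^\top A\|_F^2=\{f(1-f)+o(1)\}q+O(1),\qquad \lambda_n\to f(1-f).
\]
Step 3 of the proof of Theorem~\ref{theo:main} now gives the stated limit for almost every sequence of samples. By bounded convergence it also holds unconditionally. \qed

\end{document}
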